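\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Type}{\mathit{Type}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\Tm}{\mathrm{Tm}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\case}{\mathsf{case}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{On a well-founded hierarchy of all types in ECC and the undefinability of recursive types under $\beta$-conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulativity relation of the Extended Calculus of Constructions ($ECC$) is well-founded on types, but it never separates two propositions. We show that it extends to a well-founded relation which covers the impredicative part as well. Roughly, $A$ lies below $C$ when a variable of type $A$ can be carried intact across an interface of type $C$. For $ECC$ with its usual $\beta$-conversion, in any valid context, this has two consequences:
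\begin{enumerate}
\item the relation ``$A$ is a definable retract of $C$'' is a well-founded partial order on types modulo conversion;
\item no type of natural numbers, lists or trees can be encoded so that the computation rules of its case operator hold on variables.
\end{enumerate}
Both statements also apply to $F_\omega$ and to the Calculus of Constructions. The second extends to these systems a theorem of Sp{\l}awski and Urzyczyn on System $F$. Their measure is the depth of a type. We show that already in $F_\omega$ no measure with values in $\omega$ will do, and we construct one with values in $\omega_1$.
\end{abstract}

\section{Introduction}

Ken, Natori, Tojo and Watanabe \cite{KNTW} proved that the cumulativity relation of $ECC$ is well-founded on types. They also showed that it is not well-founded on raw terms. Their counterexample is a recursive type, namely an untyped term $A$ with $A\simeq\Sigma x:\Type_0.A$.

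Cumulativity is only the most rigid way of placing one type inside another, and no proposition has a proper subtype. Luo's complexity measure on types \cite{Luo} also stops at propositions, because an instance of $\Pi X:\Prop.B$ may be larger than the product itself. So one may ask whether some well-founded hierarchy includes the propositions and is respected by every definable embedding.

This question controls whether recursive types can be \emph{encoded}. The Church numerals have a predecessor, but $\mathsf{pred}(\mathsf{succ}\,x)\simeq x$ holds for numerals and fails for a variable $x$. Defects of this kind are a standard motivation for adding inductive types as primitives. For System $F$, Sp{\l}awski and Urzyczyn \cite{SU} proved that recursive types with $\mathsf{unfold}(\mathsf{fold}\,x)=_\beta x$ cannot be defined by any encoding. We know of no published proof for $F_\omega$, for the Calculus of Constructions, or for $ECC$.

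We define a relation $A\lessdot C$ on types and prove that its union with strict cumulativity is well-founded (Theorem~\ref{main}). The relation holds in each of the following cases:
\begin{enumerate}
\item $A$ is a retract of $C$ through a section other than the identity;
\item $A$ is a proper component of $C$, at any depth and with either polarity, and does not mention the variables bound above it.
\end{enumerate}
It follows that every definable section from a type to itself is the identity, and that recursive types cannot be encoded (Corollaries \ref{retracts}, \ref{recursive} and \ref{constructors}).

The proof uses a realizability interpretation in which each type decides which members of a list $x_0,x_1,\dots$ of special variables are among its realizers. It uses this freedom to record an ordinal that cannot be read off from its other realizers. If $A\lessdot C$, then the ordinal recorded by $A$ \emph{can} be read off from the other realizers of $C$, so $C$ records a larger one.

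Throughout, conversion is that of $ECC$, which has no $\eta$-rule. This restriction is needed: with $\eta$, the types $A\to B\to O$ and $B\to A\to O$ are retracts of each other. We claim nothing about definability up to $\beta\eta$, which is the subject of \cite[Problem 17]{TLCA}.

\section{Acknowledgement of earlier work}

The study of $\beta$-embeddings between polymorphic types, and its application to recursive types, are due to Sp{\l}awski and Urzyczyn \cite{SU}; see also \cite{RU}. Geuvers \cite{Geuvers} showed that induction is not derivable in second-order dependent type theory, which concerns provability rather than computation rules. Jenkins and Stump \cite{JS} derive recursive types in Cedille, which has further type formers and untyped $\beta\eta$-conversion.

The sets of values in Section~\ref{rank}, and Lemma~\ref{complexity} which makes their definition possible, are adapted from Luo's normalisation proof \cite[Chapter 4]{Luo}. The observation that without $\eta$ a function can carry data invisible to application underlies a syntactic model of Boulier, P\'edrot and Tabareau \cite{BPT}. Our way of obtaining an ordinal is modelled on Spector's theorem that the hyperjump increases $\omega_1^X$, although we only need a counting argument. The new ingredients are the relation $\lessdot$ and the use of special variables to record ordinals inside candidates.

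\section{Well-foundedness of $\lessdot$ and its consequences}

We use the notation of \cite{Luo,KNTW}, and write $\nf(M)$ for the normal form of $M$. An \emph{environment} $\epsilon$ is an infinite list of declarations whose initial segments are valid contexts and in which every $\epsilon$-type is declared for infinitely many variables. Every valid context extends to an environment, and we fix one. A normal term is \emph{neutral} if it is obtained from a variable by applications and projections.

\begin{definition}
Let $A$ and $C$ be $\epsilon$-types. We call $A$ a \emph{retract} of $C$ if there are $\epsilon$-terms $s:A\to C$ and $p:C\to A$ with $p(s\,x)\simeq x$ for a new variable $x$.
\end{definition}

In System $F$ the depth of a retract is bounded by the depth of the ambient type \cite{SU}. With type operators this fails.

\begin{prop}\label{infinite}
Let $O$ be a proposition, and put $F_0=O$ and $F_{n+1}=F_n\to O$. There is a single proposition $C$, formed from $O$ within $F_\omega$, of which every $F_n$ is a retract.
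\end{prop}

\begin{proof}
Put
\begin{align*}
\mathit{Rep}\,X&=\Pi P:\Prop\to\Prop.\ P\,O\to(\Pi Y:\Prop.\,P\,Y\to P(Y\to O))\to P\,X,\\
C&=\Pi R:\Prop.\ (\Pi X:\Prop.\,\mathit{Rep}\,X\to X\to R)\to R .
\end{align*}
Fix $n$. Let $r_n:\mathit{Rep}\,F_n$ apply its last argument $n$ times, and let $s\,x=\lambda R.\lambda f.\,f\,F_n\,r_n\,x$. Put
\[E_m(Y)=\Pi Q:\Prop\to\Prop.\ Q\,Y\to Q\,F_m .\]
The map $e\mapsto\lambda Q.\,e\,(\lambda W.\,Q(W\to O))$ sends $E_m(Y)$ to $E_{m+1}(Y\to O)$, and it sends the identity proof $\lambda Q.\lambda q.q$ to the identity proof.

Let $P_n\,Y$ be the Church-encoded product of $E_0(Y),\dots,E_n(Y)$. Choose $o:P_n\,O$ with the identity proof in position $0$, and a step $t$ which moves position $m$ to position $m+1$ by the map above. Fill the remaining positions using a variable of type $\Pi W:\Prop.W$. Then position $n$ of $r_n\,P_n\,o\,t$ reduces to the identity proof. Hence
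\[p\,z=z\,F_n\,\bigl(\lambda X.\lambda r.\lambda y.\ \mathrm{pr}_n(r\,P_n\,o\,t)\,(\lambda W.W)\,y\bigr)\]
satisfies $p(s\,x)\simeq x$.
\end{proof}

Each $F_n$ is a proper retract of $F_{n+1}\to O$ or is at least a proper component of $F_{n+1}$; we shall use the latter. So a measure which increases along components and does not decrease along retractions must be infinite at $C$. The following relation treats components and retracts together.

\begin{definition}\label{transmit}
Let $A$ and $C$ be $\epsilon$-types. We write $A\lessdot C$ if there are an $\epsilon$-type $K=\Pi a:A.B$, new variables $x:A$ and $k:K$, an ordering $(u,v)$ of these two variables, and terms $M,N$ such that:
\begin{enumerate}
\item $\epsilon,u\vdash M:C$ and $M\not\simeq x$;
\item $N$ is typable in $\epsilon,v,z:C$;
\item $k\,x$ is a subterm of $\nf([M/z]N)$.
\end{enumerate}
\end{definition}

Thus $x$ and $k$ start on opposite sides of an interface of type $C$, and reduction brings them together.

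\begin{theorem}[well-foundedness]\label{main}
There is a map $r$ from $\epsilon$-types to countable ordinals such that
\[A\lessdot C\ \Rightarrow\ r(A)<r(C),\qquad A\preceq C\ \Rightarrow\ r(A)\le r(C).\]
Consequently there is no infinite sequence of $\epsilon$-types $A_0,A_1,\dots$ in which, for every $n$, either $A_{n+1}\lessdot A_n$ or $A_{n+1}\prec A_n$.
\end{theorem}

The map $r$ is constructed in Section~\ref{rank}. The last assertion follows from its two properties. Such a sequence has only finitely many $\lessdot$-steps, and an infinite tail of $\prec$-steps is excluded by \cite[Theorem 3.3]{KNTW}.

\begin{cor}\label{retracts}
Suppose $p(s\,x)\simeq x$ with $s:A\to C$ and $p:C\to A$. Then either $r(A)<r(C)$, or else $s\,x\simeq x$ and $A\simeq C$. Hence the retract relation is a well-founded partial order on $\epsilon$-types modulo $\simeq$, and every section from a type to itself satisfies $s\,x\simeq x$.
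\end{cor}

\begin{proof}
If $s\,x\not\simeq x$, take $K=A\to\Prop$, $M=s\,x$ and $N=k(p\,z)$. Then $A\lessdot C$. If $s\,x\simeq x$, then also $p\,z\simeq z$. By subject reduction a variable of type $A$ has type $C$, and conversely. So $A\preceq C\preceq A$, that is, $A\simeq C$.
\end{proof}

\begin{definition}
An $\epsilon$-type $A$ is a \emph{component} of itself. It is a \emph{proper component} of $\Pi a:D.F$ and of $\Sigma a:D.F$ if it is a component of $D$ or of $F$. Proper components are components. (As $A$ is an $\epsilon$-type, $a$ is not free in it.)
\end{definition}

For a type $F$ in a context $\epsilon,\Delta$, take a variable of $\epsilon$ of type $\Pi\Delta.F$ and apply it to the variables of $\Delta$. We call the resulting neutral term of type $F$ a \emph{spare term}. Substituting neutral terms for variables in a normal term creates no redex.

\begin{lemma}\label{components}
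Let $A$ be a component of a type $T$ in $\epsilon,\Delta$, and let $x:A$ and $k:A\to\Prop$. There are an ordering $(u,v)$ of $x,k$, a term $M:T$ in $\epsilon,\Delta,u$, and a term $N$ typable in $\epsilon,\Delta,v,z:T$, such that $k\,x$ is a subterm of $\nf([M/z]N)$. If the component is proper, $M$ is an abstraction or a pair. In particular, $A\lessdot C$ whenever $A$ is a proper component of the $\epsilon$-type $C$.
\end{lemma}

\begin{proof}
We use induction on $T$. If $T$ is $A$, take $M=x$ and $N=k\,z$. Otherwise let $M',N'$ and $(u',v')$ be given for $D$ or for $F$, as appropriate, and let $d$ be a spare term of type $D$ in $\epsilon,\Delta$.
\begin{enumerate}
\item $T=\Pi a:D.F$, with the component in $F$. Take $M=\lambda a:D.M'$ and $N=[d/a,\,z\,d/z]N'$.
\item $T=\Sigma a:D.F$, with the component in $F$. Take $M=\langle d,[d/a]M'\rangle_T$ and $N=[\pi_1z/a,\,\pi_2z/z]N'$.
\item $T=\Sigma a:D.F$, with the component in $D$. Take $M=\langle M',e\rangle_T$ with $e$ spare, and $N=[\pi_1z/z]N'$.
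\item $T=\Pi a:D.F$, with the component in $D$. Take $M=\lambda a:D.\,h\,([a/z]N')$ with $h$ a spare term of the appropriate function type, and $N=z\,M'$.
\end{enumerate}
The ordering is $(u',v')$ in the first three cases and $(v',u')$ in the last. In each case $\nf([M/z]N)$ contains $\nf([M'/z]N')$, possibly with $d$ substituted for $a$.
\end{proof}

\begin{cor}[no recursive types]\label{recursive}
If $C$ is a proper component of an $\epsilon$-type $G$, then there are no terms $\mathsf{fold}:G\to C$ and $\mathsf{unfold}:C\to G$ with $\mathsf{unfold}(\mathsf{fold}\,x)\simeq x$.
\end{cor}

\begin{proof}
We would have $r(C)<r(G)\le r(C)$.
\end{proof}

Taking $G=\Sigma y:\Type_0.C$, we see that the equation behind the counterexample of \cite{KNTW} has no well-typed solution even up to a retraction. The next statement does not presuppose any encoding of sums or products.

\begin{cor}[no recursive constructors]\label{constructors}
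Let $C$ and $O$ be $\epsilon$-types, and let
\[c:\Pi y_1:T_1\dots\Pi y_m:T_m.\,C,\qquad \case:C\to(\Pi y_1:T_1\dots\Pi y_m:T_m.\,O)\to O\]
be $\epsilon$-terms such that $\case\,(c\,\vec y)\,b\simeq b\,\vec y$ for new variables $\vec y,b$. If $C$ is a component of some $T_j$, then $m=1$ and $c\,y_1\simeq y_1$.
\end{cor}

\begin{proof}
Let $m=1$. If $c\,x\not\simeq x$, then $M=c\,x$ and $N=\case\,z\,k$ show $T_1\lessdot C$. This contradicts $r(C)\le r(T_1)$.

Let $m\ge2$. Apply Lemma~\ref{components} to the component $C$ of $T_j$, with $\Delta=y_1,\dots,y_{j-1}$, obtaining $M',N'$ and $(u,v)$. Define $t_1,\dots,t_m$ in turn. For $l\ne j$, let $t_l$ be a spare term of the required type whose head variable does not occur in $\case$; it is formed in $\epsilon$ if $l<j$ and in $\epsilon,u$ if $l>j$. Let $t_j=[t_1/y_1,\dots,t_{j-1}/y_{j-1}]M'$. With $h$ spare, put
\[M=c\,\vec t,\qquad N=\case\,z\,\bigl(\lambda\vec y.\,h\,([y_j/z]N')\bigr).\]
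By the equation for $\case$, the normal form of $[M/z]N$ contains $k\,x$. Moreover $M\not\simeq x$. Otherwise $\case\,x\,b\simeq b\,\vec t$, although for $l\neq j$ the head variable of $t_l$ occurs in $\nf(b\,\vec t)$ and not in $\case\,x\,b$. Hence $C\lessdot C$, which is impossible.
\end{proof}

For example, there is no type with terms $\mathsf{zero}$, $\mathsf{succ}$ and $\mathsf{rec}$, the last eliminating into a single type $O$, such that
\[\mathsf{rec}\,a\,g\,\mathsf{zero}\simeq a,\qquad \mathsf{rec}\,a\,g\,(\mathsf{succ}\,x)\simeq g\,x\,(\mathsf{rec}\,a\,g\,x)\]
for variables $a,g,x$. Indeed, taking $g=\lambda x.\lambda w.\,b\,x$ gives a case operator. The corollary yields $\mathsf{succ}\,x\simeq x$, and then $a\simeq g\,\mathsf{zero}\,a$, which contradicts the Church--Rosser theorem. Lists, binary trees and $W$-types have a recursive constructor with $m\ge 2$, so they are excluded directly.

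$F_\omega$ and the Calculus of Constructions are subsystems of $ECC$, with $\Prop$ as the sort of types. All the corollaries therefore apply to them.

\section{Existence of the rank}\label{rank}

\subsection{Preliminaries}

We use the following facts about $ECC$ from \cite[Chapters 3 and 4]{Luo}. For a proof of the third that does not depend on well-foundedness, see \cite[Section 4]{KNTW}.
\begin{enumerate}
\item The Church--Rosser theorem, subject reduction and strong normalisation hold. So do the lemmas on weakening, substitution, conversion of contexts and inversion of the typing rules. If $\Delta\vdash M:T$, then $T$ is a $\Delta$-type.
\item A derivation in a context $\Delta_1,y:A,\Delta_2$ has a proper subderivation of $\Delta_1\vdash A:\Type_j$, for some $j$.
\item Every typable term has a principal type. For a variable it is the declared type.
\item $\preceq$ is a partial order modulo $\simeq$, and it is the union of relations $\preceq_i$ which are stable under conversion and substitution. Here $T\preceq_0T'$ means that $T,T'$ are convertible, or are convertible to universes in the appropriate order. The relation $T\preceq_{i+1}T'$ means that $T\preceq_iT'$; or that $T,T'$ are convertible to products with convertible domains and $\preceq_i$-related codomains; or that they are convertible to sums with both components $\preceq_i$-related.
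\end{enumerate}
By the last two facts, the normal forms of two types of the same term have the same outermost constructor, and convertible domains if they are products. By induction on $i$, if $T\prec T'$ then neither $T$ nor $T'$ has a proposition as its normal form. So if one type of a term is a proposition, all its types are convertible. We then call the term a \emph{proof}.

\begin{notation}
We enlarge $\epsilon$ to a countable environment $\E$ as follows.
\begin{enumerate}
\item For each normal $\epsilon$-type $A$ and $i\in\omega$, we add a variable $x_{A,i}:A$, called a \emph{marker}.
\item For each normal $\epsilon$-type $K$ that is a product and each $i\in\omega$, we add a variable $k_{K,i}:K$, called a \emph{detector}.
\item All other variables, including those of $\epsilon$, are \emph{ordinary}. We add enough of them that every $\E$-type is declared for infinitely many ordinary variables.
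\end{enumerate}
Bound variables are never markers or detectors. We write $\Tm(T)$ for the set of normal $\E$-terms of type $T$. An $\E$-term that occurs in a pair $(M,v)$, as a subscript, or as an argument of $V$, $D$ or $\Tm$ is identified with its normal form.
\end{notation}

Put $\Type_{-1}=\Prop$. The \emph{level} of a type $T$ is the least $j\ge-1$ such that $\nf(T):\Type_j$. Define a relation $\sqsubset$ on normal $\E$-types by two clauses:
\begin{enumerate}
\item $T'\sqsubset U$ if $U$ is a universe and $T':U$;
\item if $T$ is $\Pi a:A.B$ or $\Sigma a:A.B$ and has level $\ge0$, then $A\sqsubset T$, and $\nf([N/a]B)\sqsubset T$ for every $N:A$.
\end{enumerate}

\begin{lemma}\label{complexity}
The relation $\sqsubset$ is well-founded.
\end{lemma}

\begin{proof}
In the first clause the level decreases. In the second it does not increase, since the two components of a product or sum of level $j\ge0$ have level $\le j$.

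Fix $j\ge0$. For a normal type $T$ of level $\le j$, in a finite extension of $\E$, define $|T|$ as follows. It is $0$ if the level is $<j$. Otherwise it is $1$ for a universe or a neutral type, and $1+|A|+|B|$ for a product or sum with components $A,B$. It suffices to prove the following: if $A$ has level $\le j$, $N:A$, and $B$ is a normal type of level $\le j$ in $\E,a:A,\Delta$, then $|\nf([N/a]B)|\le|B|$.

We use induction on $B$. Substitution does not increase levels. This settles the case of level $<j$, and the induction hypothesis settles products and sums. Universes are unchanged, and a neutral type whose head is not $a$ stays neutral.

It remains to see that a neutral type $B$ with head $a$ has level $<j$. Each initial part $e$ of $B$ has a type of level $\le j$. This holds for $a$. If it holds for $e$, and $e$ is applied or projected, then the normal form of that type is a product or a sum. Its relevant components have level $\le j$; in particular, if it is a proposition, its codomain is a proposition. So the property passes to $e\,N'$ and $\pi_i e$. Finally $B$ itself has a type of level $\le j$. As $B$ is a type, that type is convertible to a universe, which must be $\Type_i$ with $i<j$.
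\end{proof}

\subsection{Proofs}

\paragraph{Recording ordinals.}
Fix pairwise distinct sets $J_\alpha\subseteq\omega$ for $\alpha<\omega_1$. A \emph{probe} is a sequence of terms $(P_i)_{i\in\omega}$ of the form $P_i=[x_{A,i}/u]P$ or $P_i=[k_{K,i}/u]P$, where $P$, $u$ and $A$ or $K$ are fixed. A \emph{trace} of a set $Y$ of terms is a set
\[\{\,i\in\omega\mid P_i\in Y\text{, and }P_i\in\Tm(T)\text{ for all }T\in\Phi\,\},\]
where $(P_i)$ is a probe and $\Phi$ is a finite set of $\E$-types. The set $Y$ has only countably many traces, so the following makes sense.

\begin{definition}
Let $o(Y)$ be the least $\alpha<\omega_1$ such that, for every $\beta\ge\alpha$, neither $J_\beta$ nor $\omega\setminus J_\beta$ is a trace of $Y$.
\end{definition}

Every trace of $Y\cap\Tm(T)$ is a trace of $Y$. Hence
\begin{equation}\label{mono}
o(Y\cap\Tm(T))\le o(Y).
\end{equation}

A \emph{clash} is a term $k_{K,i}\,x_{A,i}$, where $A$ is the domain of $K$ and the two indices are equal. A normal term is \emph{safe} if none of its subterms is a clash. A \emph{plain} term is a safe neutral term that is not itself a marker or a detector. We shall use the following observation:
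\begin{quote}
$(*)$ If $e$ is plain or a marker, and $N$ is safe, then $e\,N$, $\pi_1e$ and $\pi_2e$ are plain whenever they are typable.
\end{quote}

\paragraph{Values and candidates.}
By recursion on $\sqsubset$ we define, for each normal $\E$-type $T$, sets $V_T(M)$ for $M\in\Tm(T)$, and the candidates on $T$. Put
\[D(T)=\{(M,v)\mid M\in\Tm(T),\ v\in V_T(M)\}.\]

\begin{definition}
The set $V_T(M)$ of \emph{values} of $M$ is:
\begin{enumerate}
\item a fixed singleton $\{\theta\}$, if $T$ is a proposition or is neutral;
\item the set of candidates on $M$, if $T$ is a universe;
\item the set of functions $f$ on $D(A)$ with $f(N,v)\in V_{[N/a]B}(M\,N)$, if $T=\Pi a:A.B$ is not a proposition;
\item $V_A(\pi_1M)\times V_{[\pi_1M/a]B}(\pi_2M)$, if $T=\Sigma a:A.B$.
\end{enumerate}
For $S\subseteq D(T)$, let $\core(S)$ be the set of terms $M$, other than markers, such that $(M,v)\in S$ for some $v$. Let $\overline S$ agree with $S$ on pairs whose term is not a marker, and for $(x_{A,i},v)\in D(T)$ let
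\begin{equation}\label{mark}
(x_{A,i},v)\in\overline S\iff i\in J_{o(\core(S)\cap\Tm(A))}.
\end{equation}
A \emph{candidate} on $T$ is a set $R\subseteq D(T)$ such that $R=\overline R$, all terms occurring in $R$ are safe, and $R$ contains every $(e,v)\in D(T)$ with $e$ plain.
\end{definition}

Since $\core(\overline S)=\core(S)$, the set $\overline S$ is a candidate whenever $S$ satisfies the last two conditions. In particular candidates exist, and all the sets $V_T(M)$ are non-empty.

If $T\preceq_iT'$ and $M:T$, then $V_T(M)=V_{T'}(M)$. This follows by induction on $i$, because non-convertible $T,T'$ are both universes, both non-propositional products with the same domain, or both sums. By the existence of principal types, $V_T(M)$ therefore depends only on $M$, and we write $V(M)$.

For $T\preceq T'$ we thus have $D(T)\subseteq D(T')$. Moreover, for $S\subseteq D(T')$,
\begin{equation}\label{restrict}
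\overline S\cap D(T)=\overline{S\cap D(T)}.
\end{equation}
Indeed, a marker $x_{A,i}$ of type $T$ has $\Tm(A)\subseteq\Tm(T)$, so the two sides use the same ordinal in (\ref{mark}).

\paragraph{Evaluation.}
A \emph{valuation} $\rho$ assigns to finitely many variables $y$ a normal $\E$-term $\sigma y$ and a value $v_y\in V(\sigma y)$. We write $\sigma M$ for the result of the substitution, and $\rho[N,v]$ for the extension of $\rho$ sending the bound variable $a$ to $(N,v)$. We adopt the convention $\theta(N,v)=\theta$.

\begin{definition}
Suppose that $\rho$ is defined on the free variables of $M$ and that $\sigma M$ is typable in $\E$. Define $\sem M\rho\in V(\sigma M)$ by induction on $M$:
\begin{align*}
\sem y\rho&=v_y,\\
\sem{M\,N}\rho&=\sem M\rho\,(\sigma N,\sem N\rho),\\
\sem{\lambda a:A.M}\rho&=\begin{cases}\theta&\text{if $\sigma(\lambda a:A.M)$ is a proof},\\ (N,v)\in D(\sigma A)\mapsto\sem M\rho[N,v]&\text{otherwise},\end{cases}\\
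\sem{\langle M,N\rangle_T}\rho&=(\sem M\rho,\sem N\rho),\\
\sem{\pi_iM}\rho&=\text{the $i$-th coordinate of }\sem M\rho .
\end{align*}
If $T$ is a universe, a product or a sum, then $\sem T\rho=\overline S$. Here $S$ consists of the pairs $(P,f)\in D(\sigma T)$ such that $P$ is safe and:
\begin{enumerate}
\item if $T=\Pi a:A.B$, then $(P\,N,f(N,v))\in\sem B\rho[N,v]$ for all $(N,v)\in\sem A\rho$;
\item if $T=\Sigma a:A.B$ and $f=(v,w)$, then $(\pi_1P,v)\in\sem A\rho$ and $(\pi_2P,w)\in\sem B\rho[\pi_1P,v]$.
\end{enumerate}
\end{definition}

The definition is legitimate by inversion of the typing of $\sigma M$. In the clause for application, either $\sigma M$ is a proof, and then so is $\sigma(M\,N)$, or $\sem M\rho$ is a function whose domain contains $(\sigma N,\sem N\rho)$. If $\sigma A$ is a type, then $\sem A\rho$ is a candidate on $\sigma A$.

By $(*)$, conditions 1 and 2 hold whenever $P$ is plain or a marker. So $\overline S$ is a candidate, as required. The same observation shows that \emph{every} member of $\sem T\rho$, markers included, satisfies the relevant condition.

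\begin{lemma}\label{conversion}
Whenever the expressions involved are defined, the following hold.
\begin{enumerate}
\item $\sem{[N/a]M}\rho=\sem M\rho[\sigma N,\sem N\rho]$.
\item If $M\simeq M'$, then $\sem M\rho=\sem{M'}\rho$.
\item If $T\preceq T'$ and $\sigma T,\sigma T'$ are types, then $\sem T\rho=\sem{T'}\rho\cap D(\sigma T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This is an induction on $M$. The sets $D$, and the property of being a proof, depend only on normal forms.

(2) By the Church--Rosser theorem and subject reduction it suffices to treat one reduction step, and we use induction on its position. A projection redex is immediate. For a redex $(\lambda a:A.M)N$ we have $\sigma N:\sigma A$. If $\sigma(\lambda a:A.M)$ is a proof, then both the redex and its reduct have value $\theta$. Otherwise (1) applies.

(3) We use induction on $i$, where $T\preceq_iT'$. The convertible case is (2). In the other cases, (2) and the Church--Rosser theorem allow us to assume that $T,T'$ are both universes, both products or both sums. Let $S,S'$ be the sets in the definition of their values. For universes it is clear that $S=S'\cap D(\sigma T)$.

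For products, the two domains have the same value by (2). If $P:\sigma T$, then $P\,N$ has the smaller codomain as a type, so the induction hypothesis shows that the two conditions on $(P,f)$ are equivalent. For sums, apply the induction hypothesis to $\pi_1P$ and $\pi_2P$ in the same way. So $S=S'\cap D(\sigma T)$ in every case, and (\ref{restrict}) completes the proof.
\end{proof}

Call $\rho$ \emph{valid} for a context $\Delta$ if $\sigma y:\sigma A$ and $(\sigma y,v_y)\in\sem A\rho$ for every declaration $y:A$ of $\Delta$.

\begin{lemma}[soundness]\label{sound}
If $\Delta\vdash M:T$ and $\rho$ is valid for $\Delta$, then $(\sigma M,\sem M\rho)\in\sem T\rho$. In particular $\nf(\sigma M)$ is safe.
\end{lemma}

\begin{proof}
We use induction on the height of the derivation. By the substitution lemma, $\sigma M:\sigma T$, and $\sigma T$ is a type. The case of a variable is the hypothesis, and the cumulativity rule is Lemma~\ref{conversion}(3). For applications and projections, use the conditions satisfied by all members of the value of a product or sum, together with Lemma~\ref{conversion}(1).

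In the remaining rules $M$ is a universe, a product, a sum, an abstraction or a pair. So $\nf(\sigma M)$ is not a marker, and it suffices to check that $(\sigma M,\sem M\rho)$ belongs to the set $S$ defining $\sem T\rho$.

We first check safety. Consider a premise $\Delta,a:A\vdash M':T'$. It has a subderivation of $\Delta\vdash A:\Type_j$, so $\nf(\sigma A)$ is safe by the induction hypothesis. Let $y$ be a fresh ordinary variable of type $\sigma A$, with any value $v$. Since $y$ is plain, $\rho[y,v]$ is valid. Hence the normal form of the body, with $y$ for $a$, is safe as well. This proves safety for products, sums and abstractions, and for the annotation of a pair. The two entries of a pair are safe by the induction hypothesis.

If $T$ is a universe, nothing more is needed. For a pair, condition 2 follows from the induction hypothesis and Lemma~\ref{conversion}(1). For $M=\lambda a:A.M'$ and $(N,v)\in\sem A\rho$, the valuation $\rho[N,v]$ is valid. Furthermore $\sem M\rho\,(N,v)=\sem{M'}\rho[N,v]$, both sides being $\theta$ if $\sigma M$ is a proof. The induction hypothesis gives condition 1.
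\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose once and for all a value for each variable of $\epsilon$. Let $\rho_0$ send each such variable to itself with this value. Ordinary variables are plain, so $\rho_0$ is valid for every initial segment of $\epsilon$. For an $\epsilon$-type $T$, put
\[R_T=\sem T\rho_0,\qquad r(T)=o(\core(R_T)).\]
If $A\preceq C$, then $\core(R_A)=\core(R_C)\cap\Tm(A)$ by Lemma~\ref{conversion}(3). So $r(A)\le r(C)$ by (\ref{mono}).

Now let $A\lessdot C$, with $K,M,N$ and $(u,v)$ as in Definition~\ref{transmit}. We may take $K=\Pi a:A.B$ to be normal. Put $\alpha=r(A)$, $x_i=x_{A,i}$ and $k_i=k_{K,i}$. We claim that, with any choice of values,
\begin{equation}\label{either}
i\in J_\alpha\ \Rightarrow\ x_i\text{ occurs in }R_A,\qquad i\notin J_\alpha\ \Rightarrow\ k_i\text{ occurs in }R_K .
\end{equation}
The first implication is (\ref{mark}). For the second, let $i\notin J_\alpha$ and $(N',v')\in R_A$. Then $N'$ is safe, and $N'\ne x_i$ by (\ref{mark}). So $k_i\,N'$ is plain and belongs, with any value, to every candidate on its type. Hence $k_i$ satisfies condition 1.

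Let $(u_i,v_i)$ be the ordering of $x_i,k_i$ that corresponds to $(u,v)$. Put $I=J_\alpha$ if $u$ is $x$, and $I=\omega\setminus J_\alpha$ if $u$ is $k$. By (\ref{either}), we can extend $\rho_0$ validly by $u\mapsto u_i$ when $i\in I$, and by $v\mapsto v_i$ when $i\notin I$. Consider the probe
\[P_i=[u_i/u]\nf(M).\]
No $P_i$ is a marker, because $M\not\simeq x$.

If $i\in I$, then Lemma~\ref{sound} applied to $M$ gives $P_i\in\core(R_C)$.

If $i\notin I$, suppose that $(P_i,w)\in R_C$ for some $w$. The extension of $\rho_0$ by $v\mapsto v_i$ and $z\mapsto(P_i,w)$ is valid. By Lemma~\ref{sound}, the normal form of $[v_i/v,\,P_i/z]N$ is safe. But this normal form is $\nf([M/z]N)$ with $x,k$ renamed to $x_i,k_i$, so it contains the clash $k_i\,x_i$. This is a contradiction.

Therefore $I=\{i\mid P_i\in\core(R_C)\}$ is a trace of $\core(R_C)$. Since $I$ is $J_\alpha$ or its complement, the definition of $o$ gives $r(A)=\alpha<r(C)$.
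\end{proof}

\begin{thebibliography}{99}

\bibitem{BPT}
S. Boulier, P.-M. P\'edrot and N. Tabareau, The next 700 syntactical models of type theory. In Proc.\ CPP, 2017.

\bibitem{Geuvers}
H. Geuvers, Induction is not derivable in second order dependent type theory. In Proc.\ TLCA, LNCS 2044, 2001.

\bibitem{JS}
C. Jenkins and A. Stump, Monotone recursive types and recursive data representations in Cedille. arXiv:2001.02828.

\bibitem{KNTW}
E. Ken, M. Natori, K. Tojo and K. Watanabe, On principal types and well-foundedness of the cummulativity relation in ECC. arXiv:2009.03486, 2020.

\bibitem{Luo}
Z. Luo, Computation and Reasoning: A Type Theory for Computer Science. Oxford University Press, 1994.

\bibitem{RU}
L. Regnier and P. Urzyczyn, Retractions of types with many atoms. arXiv:cs/0212005.

\bibitem{SU}
Z. Sp{\l}awski and P. Urzyczyn, Type fixpoints: iteration vs.\ recursion. In Proc.\ ICFP, 1999.

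\bibitem{TLCA}
The TLCA List of Open Problems, \texttt{https://tlca.di.unito.it/opltlca/}.

\end{thebibliography}
\end{document}
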